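# A Fixed-Prior Version of the Redundancy-Capacity Theorem of Universal Coding

Claude

*Autonomous unpublished manuscript*

Abstract—**The strong redundancy-capacity theorem bounds the redundancy of every code from below for most sources in a class. However, "most" refers to a prior that changes with the block length, and the bound may eventually fail at every source. We ask which lower bounds hold under one prior for all block lengths at once, and show that all worst case bounds do. If each sequential code obeys a given lower bound at some source, then under a single prior each code obeys it, up to an additive constant, at most sources. This holds for every Borel class of finite-alphabet sources. It follows that a requirement on the growth of the redundancy can be met at every source if and only if each mixture code meets it almost surely under its own prior. We also show that for every asymptotic criterion, convex or not, the minimax redundancy equals a fixed-prior capacity, constant term included.**

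Index Terms—**Universal coding, minimax redundancy, channel capacity, least favorable prior, weak universality, Frostman's lemma.**

## I. Introduction

A universal code for a class of sources $\{P_\theta,\theta\in\Lambda\}$ may be identified with a probability assignment $Q$. Its unnormalized redundancy $D_n(\theta,Q)$ is the divergence between the laws that $P_\theta$ and $Q$ give to the first $n$ symbols. For a given $n$, the minimax redundancy of Davisson [7] equals the capacity $C_n$ of the channel from $\theta$ to these symbols, as shown by Gallager [11], Ryabko [20], and Davisson and Leon-Garcia [8].

A minimax bound guarantees only one bad source for each code. Rissanen [18], [19] proved that in a smooth $k$-parameter family the bound $0.5k\ln n$ applies to almost every source. Merhav and Feder [17] then showed, for an arbitrary class, that a code can improve substantially on $C_n$ only on a set that is small under the capacity-achieving prior.

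One feature of Rissanen's theorem is missing from this generalization. His measure does not depend on $n$, so a source can be drawn once and followed as the data accumulate. The capacity-achieving prior moves with $n$. Merhav and Feder address this point by supposing that some fixed prior asymptotically achieves capacity, but there may be none. For instance, the Bernoulli sources with rational parameters have $C_n\sim0.5\ln n$, while a countable mixture has bounded redundancy at each of them.

This leads to the following question. Suppose that no code attains a certain redundancy behavior at all sources. Must there be one prior under which every code fails almost surely? That is, can every converse theorem be put in Rissanen's form, or are there converses whose bad sources must be tailored to the code?

We show that a single prior always suffices. In Section II we convert any worst case lower bound on the whole sequence $(D_n)_{n\ge1}$ into a bound for most sources, with a loss that does not grow with $n$. The bound may depend on both $n$ and $\theta$. No stationarity, identifiability, or compactness is assumed. In Section III we deduce a dichotomy for all Borel requirements on the growth of the redundancy, and then an exact redundancy-capacity theorem for asymptotic criteria. Section IV contains examples, including a necessary and sufficient condition for weakly universal coding.

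Lower bounds for a fixed source have been obtained by explicit constructions in particular models, e.g., [1], [3], [19]. Feder and Merhav [10] showed that, for any given prior, the mixture code is nearly optimal at most sources. This leaves open whether some prior accounts for the full difficulty of the class. The closest general results we know concern individual sequences or points. They are Frostman's lemma [16], the dualities for fractal dimensions [5], [15], and the theorems of Shmaya [23] and of Vovk and Shen [25] on testing forecasts. For an individual sequence the data reveal the source, and one can argue on the tree of its prefixes. Here the sources may overlap arbitrarily, and the redundancy is an average over the tree. The minimax theorem does not apply either, because the codes that beat a bound at *some* $n$ do not form a convex set. Our main tool is a way of merging infinitely many codes at a bounded cost (Lemma 3).

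## II. The Fixed-Prior Lower Bound

Let $A$ be a finite alphabet. For a finite measure $Q$ on $A^\infty$, let $|Q|$ be its total mass and $Q(x^n)$ the mass of the sequences beginning with $x^n$. We call $Q$ *positive* if $Q(x^n)>0$ for all strings. An example is the uniform memoryless measure $\lambda$. A *code* is a probability measure on $A^\infty$, with ideal length function $-\ln Q(x^n)$. Convergence of codes means convergence of each $Q(x^n)$, and the set of codes is compact. For a probability measure $P$ and a finite measure $Q$, let

$$D_n(P\|Q)=\sum_{x^n\in A^n}P(x^n)\ln\frac{P(x^n)}{Q(x^n)}. \tag{1}$$

This quantity does not increase when $Q$ is enlarged, and it drops by $\ln c$ when $Q$ is multiplied by $c$. It is lower semicontinuous in $Q$, and it is finite and jointly continuous at positive $Q$.

We assume throughout that $\Lambda$ is a nonempty Borel subset of a Polish space and that each $P_\theta(x^n)$ is a Borel function of $\theta$. Write $D_n(\theta,Q)=D_n(P_\theta\|Q)$ and $D(\theta,Q)=(D_n(\theta,Q))_{n\ge1}$, and let $E_\theta$ denote expectation under $P_\theta$. For a finite measure $w$ on $\Lambda$, let $Q_w=\int P_\theta\,w(d\theta)$. When $w$ is a prior, $\Theta$ is drawn from $w$ and $X=(X_1,X_2,\ldots)$ from $P_\Theta$. The $w$-average of $D_n(\theta,Q_w)$ is the mutual information $I_w(\Theta;X^n)$, so $D_n(\theta,Q_w)$ is finite almost everywhere (a.e.).

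We use two classical facts repeatedly. By Ville's inequality, a nonnegative supermartingale with initial mean $m$ ever exceeds $s$ with probability at most $m/s$. By the Kakutani–Fan–Glicksberg theorem [12], a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Theorem 1:** Let $r_1,r_2,\ldots$ be real Borel functions on $\Lambda$. Suppose that for every positive code $Q$ there is a $\theta\in\Lambda$ with

$$D_n(\theta,Q)\ge r_n(\theta)\quad\text{for all }n. \tag{2}$$

Then there is a prior $w$ such that, for every code $Q$ and every $t>0$,

$$D_n(\theta,Q)\ge r_n(\theta)-t\quad\text{for all }n \tag{3}$$

at all $\theta$ outside a set $B$ with

$$w(B)\le 8e^{-t}. \tag{4}$$

If $\Lambda$ is compact and all $P_\theta(x^n)$ and $r_n(\theta)$ are continuous in $\theta$, the factor $8$ may be replaced by $e$.

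Suppose, for example, that $r_N$ is a constant below $C_N$ and that $r_n=0$ for $n\ne N$. Then (2) follows from the ordinary redundancy-capacity theorem, and (3)–(4) take the form of the strong version in [17].

The proof uses three lemmas. The first makes the bound of [10] simultaneous in $n$. The use of Ville's inequality to compare a code with a mixture is familiar from prequential statistics [9].

**Lemma 1:** For every prior $w$, code $Q$, and $t>0$,

$$w\{\theta: D_n(\theta,Q)<D_n(\theta,Q_w)-t\text{ for some }n\}\le e^{1-t}. \tag{5}$$

*Proof:* Let $B$ be the set in (5), and suppose $\beta=w(B)>0$. The variable $Y=\sup_{n\ge0}\ln[Q(X^n)/Q_w(X^n)]$ is nonnegative and satisfies $\Pr\{Y>y\}\le e^{-y}$. For a.e. $\theta\in B$ we have $E_\theta Y>t$. Hence

$$t\beta\le E[Y;\Theta\in B]\le\int_0^\infty\min\{\beta,e^{-y}\}\,dy=\beta(1-\ln\beta),$$

which gives (5). ∎

The second lemma settles the compact case. Its fixed-point argument is modeled on Levin's construction of a neutral measure [14].

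**Lemma 2:** Under the hypotheses of the last sentence of Theorem 1, together with (2), there is a prior $w$ such that, $w$-a.e., $D_n(\theta,Q_w)\ge r_n(\theta)$ for all $n$.

*Proof:* Fix $0<\eta<1$. Let $F(w)$ be the set of $\theta$ that satisfy (2) for the code $(1-\eta)Q_w+\eta\lambda$. It is nonempty, and $\{(w,\theta):\theta\in F(w)\}$ is closed when priors have the weak topology. Map $w$ to the convex set of priors carried by $F(w)$. This correspondence has a closed graph, because every point in the support of a weak limit is a limit of points from the approximating supports. A fixed point $w_\eta$ satisfies

$$D_n(\theta,Q_{w_\eta})\ge r_n(\theta)+\ln(1-\eta)\qquad w_\eta\text{-a.e.}$$

Let $w$ be a limit point of $w_\eta$ as $\eta\to0$. For continuous $f\ge0$, the integral $\int f(\theta)D_n(\theta,Q_w)\,dw$ is continuous in $w$. Indeed, the only terms in question are $(\int fP_\theta(x^n)\,dw)\ln Q_w(x^n)$, and their first factor is at most $Q_w(x^n)\max f$. Thus $\int f\,[D_n(\theta,Q_w)-r_n]\,dw\ge0$ for all such $f$ and all $n$, which proves the lemma. ∎

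To leave the compact case we must merge infinitely many codes. Ordinary mixing charges the $i$th code a penalty that tends to infinity with $i$. The next lemma keeps the penalty bounded along a subsequence that may depend on the source.

**Lemma 3:** Let $Q_1,Q_2,\ldots$ be codes converging to $Q_\infty$, and let $\epsilon>0$. There is a positive measure $Q\ge Q_\infty$, with $|Q|\le1+\epsilon$, that has the following property. For every probability measure $P$ on $A^\infty$, infinitely many indices $i$ satisfy both

$$D_n(P\|Q)\le D_n(P\|Q_i)+1+\epsilon\quad\text{for all }n \tag{6}$$

and

$$D_n(P\|Q)\le D_n(P\|Q_i)+\epsilon\quad\text{for all sufficiently large }n. \tag{7}$$

*Proof:* We use a potential of the Azéma–Yor type [2]. For a nonnegative sequence $M_0,M_1,\ldots$, put

$$S_n=\max\{1,M_0,\ldots,M_n\},\qquad U_n=\ln S_n+\frac{M_n}{S_n}-1.$$

The inequality $\ln z\le z-1$ gives

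$$\max\{-1,\ \ln M_n,\ \ln S_n-1\}\le U_n\le\ln S_n \tag{8}$$

and

$$U_{n+1}-U_n\le\frac{M_{n+1}-M_n}{S_n}. \tag{9}$$

To check (9), note that equality holds if $M_{n+1}\le S_n$, and that otherwise $U_{n+1}=\ln M_{n+1}\le\ln S_n+M_{n+1}/S_n-1$. By (9), $U$ is a supermartingale over any range of times where $M$ is one.

*Step 1: Truncation.* Let $\eta=\epsilon/6$ and

$$R=Q_\infty+\eta\lambda+\eta\sum_i2^{-i}Q_i.$$

Since $Q_i\ll R$, the ratios $Q_i(x^n)/R(x^n)$ converge in $L^1(R)$ to $dQ_i/dR$. We can therefore choose $n_1<n_2<\cdots$ so that, with

$$\psi_i=\frac{Q_i(x^{n_i})}{R(x^{n_i})},\qquad \tilde Q_i=\psi_iR,\qquad\sigma_i=(Q_i-\tilde Q_i)^+,$$

we have $|\sigma_i|\le\eta2^{-i}$. The code $\tilde Q_i$ agrees with $Q_i$ on strings of length at most $n_i$.

*Step 2: A small correction.* Fix $l\ge1$ and put $\delta=\eta2^{-l}$. For a code $V$, define

$$M_n^{i,V}=\frac{\tilde Q_i(X^n)}{R(X^n)+\delta V(X^n)},\qquad n\ge0,$$

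with associated sequences $S_n^{i,V}$ and $U_n^{i,V}$. We claim that there are $k\ge l$ and $V$ such that

$$\min_{l\le i\le k}E_PU_{n_k}^{i,V}<\epsilon\quad\text{for every }P. \tag{10}$$

Suppose not, and fix $k\ge l$. Only the marginals of $P$ and $V$ on $A^{n_k}$ enter (10). On this simplex, map $V$ to the set of $P$ with $E_PU_{n_k}^{i,V}\ge\epsilon$ for all $l\le i\le k$. The values are nonempty and convex, and the graph is closed because $R$ is positive. Let $V_k$ be a fixed point, extended in any way to a code.

Under $V_k$, the ratio $Z_n=R(X^n)/V_k(X^n)$ is a supermartingale. So is $Z_n/(Z_n+\delta)$, being an increasing concave function of it. For $n\ge n_i$ we have $M_n^{i,V_k}=\psi_iZ_n/(Z_n+\delta)$, where $\psi_i$ is determined by $X^{n_i}$. Hence (9) gives

$$E_{V_k}U_{n_i}^{i,V_k}\ge E_{V_k}U_{n_k}^{i,V_k}\ge\epsilon,\qquad l\le i\le k.$$

For fixed $i$ the left-hand side is continuous in $V_k$. A limit point $V$ of the $V_k$ therefore satisfies

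$$E_VU_{n_i}^{i,V}\ge\epsilon\quad\text{for all }i\ge l. \tag{11}$$

Now let $T=R+\delta V$, $\phi=dV/dT$, and $\phi_m=V(X^m)/T(X^m)$. Since $\phi\le1/\delta$, we have $\phi_m\to\phi$ in $L^2(T)$. With respect to the finite measure $T$, the sequence $M^{i,V}$ is a martingale with integral $1$. Thus $T\{S_n^{i,V}>s\}\le1/s$ for $s\ge1$, and (8) yields $\int(U_n^{i,V})^2dT\le|T|+2$. For $n_i\ge m$, we obtain from (11), (9), and (8) that

$$\epsilon\le\int\phi\,U_{n_i}^{i,V}dT\le\int\phi_m\ln S_m^{i,V}\,dT+\|\phi-\phi_m\|_{L^2(T)}\sqrt{|T|+2}. \tag{12}$$

Let $i\to\infty$ with $m$ fixed. For $j\le m$, the ratio $M_j^{i,V}$ tends uniformly to $Q_\infty(X^j)/T(X^j)\le1$, so the integral on the right tends to zero. Letting $m\to\infty$ then gives $\epsilon\le0$. This contradiction proves the claim.

*Step 3: Merging.* For each $l$, take $k_l$ and $V^{(l)}$ satisfying (10), and put $N_l=n_{k_l}$. We may let the conditional law of $V^{(l)}$ after time $N_l$ be that of $R$, since this does not affect (10). Then $M_n^{i,V^{(l)}}$ is constant in $n\ge N_l$ for each $i\le k_l$. Define

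$$Q=R+\eta\sum_l2^{-l}V^{(l)}+e\sum_i\sigma_i.$$

Its mass is at most $1+(3+e)\eta\le1+\epsilon$. Given $P$ and $l$, let $i\ge l$ attain the minimum in (10). Since $Q_i\le\tilde Q_i+\sigma_i$ and $Q\ge R+\eta2^{-l}V^{(l)}+e\sigma_i$,

$$\frac{Q_i(X^n)}{Q(X^n)}\le\max\{M_n^{i,V^{(l)}},e^{-1}\}.$$

By (8), the logarithm of the right-hand side is at most $U_{N_l}^{i,V^{(l)}}+1$ for all $n$, and at most $U_{N_l}^{i,V^{(l)}}$ for $n\ge N_l$. Taking expectations under $P$ gives (6) and (7). As $l$ is arbitrary, infinitely many indices $i$ occur. ∎

*Proof of Theorem 1:* The compact case follows from Lemmas 1 and 2. For the general case we extract a compact subclass that is almost as hard as $\Lambda$. We follow the scheme of Choquet's capacitability theorem [13], with Lemma 3 in the role of Davies' increasing sets lemma [6].

There is a Polish topology on $\Lambda$, with the same Borel sets, that makes all $P_\theta(x^n)$ and $r_n(\theta)$ continuous. Moreover, every nonempty Polish space is a continuous image of $\mathbb N^{\mathbb N}$ [13, Sects. 7 and 13]. Since a prior can be pushed forward, we may assume that $\Lambda=\mathbb N^{\mathbb N}$ and that these functions are continuous. For positive $Q$ and $E\subset\Lambda$, define

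$$m(\theta,Q)=\max\Big\{\sup_n[r_n(\theta)-D_n(\theta,Q)]-1,\ \limsup_n[r_n(\theta)-D_n(\theta,Q)]\Big\}$$

and

$$v(E)=\sup_Q\inf_{\theta\in E}m(\theta,Q),$$

where the supremum is over positive codes. By hypothesis, $v(\Lambda)\le0$. We claim that

$$E_i\uparrow E\quad\text{implies}\quad v(E)=\inf_iv(E_i). \tag{13}$$

Clearly $v(E)\le v(E_i)$. Take a real $c<\inf_iv(E_i)$ and positive codes $Q_i$ with $m(\theta,Q_i)>c$ on $E_i$. Passing to a subsequence, assume that $Q_i\to Q_\infty$, and let $Q$ be given by Lemma 3. Fix $\theta\in E$. Let $J$ be the infinite set of $i$ for which $\theta\in E_i$ and (6)–(7) hold with $P=P_\theta$.

If $\limsup_n[r_n-D_n(\theta,Q_i)]>c$ for some $i\in J$, then (7) gives $m(\theta,Q)\ge c-\epsilon$. Otherwise, each $i\in J$ has a time $t_i$ with

$$r_{t_i}(\theta)-D_{t_i}(\theta,Q_i)>c+1.$$

If these times are unbounded, (6) gives $\limsup_n[r_n-D_n(\theta,Q)]\ge c-\epsilon$. If they are bounded, some value $s$ recurs infinitely often. Lower semicontinuity and $Q\ge Q_\infty$ then give $r_s-D_s(\theta,Q)\ge c+1$. In every case $m(\theta,Q)\ge c-\epsilon$. Normalizing $Q$ costs at most another $\epsilon$, and (13) follows.

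Now let $\epsilon=\ln8-2>0$. By (13), we can choose integers $b_1,b_2,\ldots$ successively so that each set

$$\Lambda_k=\{\theta:\theta_1\le b_1,\ldots,\theta_k\le b_k\}$$

has $v(\Lambda_k)<\epsilon$. Their intersection $K$ is compact. For every positive code $Q$ and every $k$, some point of $\Lambda_k$ satisfies $D_n(\theta,Q)\ge r_n(\theta)-1-\epsilon$ for all $n$. By diagonalization, a subsequence of these points converges to a point of $K$, which satisfies the same inequalities by continuity. Lemma 2 therefore gives a prior $w$ on $K$ such that, a.e.,

$$D_n(\theta,Q_w)\ge r_n(\theta)-1-\epsilon\quad\text{for all }n.$$

For $t>1+\epsilon$, Lemma 1 now gives $w(B)\le e^{2+\epsilon-t}=8e^{-t}$. For smaller $t$, (4) is trivial. ∎

*Discussion:* Three points concern the scope of the theorem.

*Block codes:* Any probability assignment on $A^n$ extends to a code $Q^{(n)}$, so at each fixed $n$ the bound (3)–(4) applies to block codes as well. The mixture $\sum_nQ^{(n)}/[n(n+1)]$ shows that the simultaneous bound applies to any sequence of block codes, with an additional loss of $\ln[n(n+1)]$.

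*The Borel assumption:* Measurability of $P_\theta(x^n)$ on an arbitrary index space, as assumed in [17], would not suffice. There is an uncountable set of binary sequences on whose relative Borel sets every probability measure is purely atomic [24]. Regard its elements as deterministic sources. Every mixture has bounded redundancy a.e., but no code has bounded redundancy everywhere, since it has only countably many atoms. Theorem 2 below excludes this for Borel classes.

*The constant:* The factor $8$ can be replaced by any number above $e^2$. We do not know the best constant, and the proof does not provide an explicit prior.

## III. The Asymptotic Redundancy-Capacity Theorem

The freedom to let $r_n$ depend on $\theta$ makes Theorem 1 applicable to very general performance goals. Call a Borel set $G\subset\Lambda\times[0,\infty]^{\mathbb N}$ a *requirement* if $(\theta,d)\in G$ implies $(\theta,d')\in G$ whenever $d'_n\le d_n+c$ for all $n$ and some finite $c$. A code $Q$ *meets* $G$ at $\theta$ if $(\theta,D(\theta,Q))\in G$. Examples are $d_n=o(n)$, $d_n\le r_n(\theta)+O(1)$, and $\liminf d_n/\ln n<k(\theta)/2$.

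**Theorem 2:** For every requirement $G$, exactly one of the following holds.

1. Some code meets $G$ at every $\theta\in\Lambda$.
2. There is a prior $w$ such that every code fails to meet $G$ at $w$-almost every $\theta$.

The first alternative holds if and only if, for every prior $w$, the mixture $Q_w$ meets $G$ at $w$-almost every $\theta$.

Thus a guarantee that each prior provides outside its own null set can be provided by one code with no exceptions.

*Proof:* The alternatives exclude each other. Suppose that the first fails. Consider the enlarged index set

$$\Lambda'=\big(\Lambda\times[0,\infty)^{\mathbb N}\big)\setminus G,$$

and attach to $(\theta,d)$ the source $P_\theta$ and the bounds $r_n=d_n$. Every positive code $Q$ fails at some $\theta$, and the index $(\theta,D(\theta,Q))\in\Lambda'$ then satisfies (2). Let $w'$ be the prior on $\Lambda'$ given by Theorem 1, and let $w$ be its marginal on $\Lambda$.

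For any code $Q$ and $w'$-a.e. $(\theta,d)$, there is a finite $t$ with $d_n\le D_n(\theta,Q)+t$ for all $n$. Since $(\theta,d)\notin G$, the code fails at $\theta$. This is the second alternative, and it applies in particular to $Q=Q_w$.

Conversely, suppose that $Q$ meets $G$ everywhere. By Lemma 1, for any prior $w$ and a.e. $\theta$ there is a finite $t$ with $D_n(\theta,Q_w)\le D_n(\theta,Q)+t$ for all $n$. Hence $Q_w$ meets $G$ a.e. ∎

Theorem 2 ignores additive constants. We next show that asymptotically even these are not lost. Call a Borel function $\Phi:\Lambda\times[0,\infty]^{\mathbb N}\to[-\infty,\infty]$ an *asymptotic criterion* if, for every $c\ge0$,

$$d'_n\le d_n+c\ \text{ for all large }n\quad\text{implies}\quad\Phi(\theta,d')\le\Phi(\theta,d)+c. \tag{14}$$

The upper and lower limits of $d_n/a_n$, where $a_n\to\infty$, are such criteria. So are the upper and lower limits of $d_n-r_n(\theta)$. Write $\Phi(\theta,Q)$ for $\Phi(\theta,D(\theta,Q))$, and define the minimax redundancy and the *fixed-prior capacity* by

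$$R_\Phi=\inf_Q\sup_\theta\Phi(\theta,Q),\qquad C_\Phi=\sup_w\ \operatorname*{ess\,inf}_{\theta\sim w}\Phi(\theta,Q_w). \tag{15}$$

With $d_n$ in place of $\Phi$, the second expression would be $C_n$, by the Kuhn–Tucker conditions for finite subclasses.

**Theorem 3:** For every asymptotic criterion,

$$R_\Phi=C_\Phi. \tag{16}$$

Moreover, for every real $c<R_\Phi$ there is a prior $w$ such that, for every code $Q$ and every $t>0$,

$$w\{\theta:\Phi(\theta,Q)<c-t\}\le e^{-t}. \tag{17}$$

The idea is that, up to null sets of a given prior, the problem is convex. We solve these convex problems for all priors together, and use Theorem 2 to cover the remaining sources at negligible cost.

**Lemma 4:** Let $w$ be a prior and $Q$ a finite measure. Let $\phi$ be the density of the part of $Q$ that is absolutely continuous with respect to $Q_w$. Then, for $w$-a.e. $\theta$,

$$\lim_n[D_n(\theta,Q_w)-D_n(\theta,Q)]=E_\theta\ln\phi\in[-\infty,\infty). \tag{18}$$

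*Proof:* The difference in (18) is $E_\theta\ln M_n$, where $M_n=Q(X^n)/Q_w(X^n)$. Under $Q_w$, we have $M_n\to\phi$ almost surely, and $\sup_n\ln^+M_n$ is integrable by Ville's inequality. Both statements then hold under $P_\theta$ for a.e. $\theta$. Fatou's lemma gives (18) wherever $E_\theta\ln\phi=-\infty$.

Suppose next that $\int\ln\phi\,dQ_w>-\infty$. Since $M_n\ge E[\phi|X^n]$, Markov's inequality at the first time when $M_n<s$ gives

$$\Pr\{\inf_nM_n<s\}\le2\Pr\{\phi<2s\}.$$

Thus $\sup_n|\ln M_n|$ is integrable, and dominated convergence gives (18).

In general, let $w'$ be $w$ conditioned on a set $\{\theta:E_\theta\ln\phi\ge-L\}$ of positive measure. Then $Q_{w'}=hQ_w$ with $h$ bounded. Relative to $Q_{w'}$, the absolutely continuous parts of $Q$ and $Q_w$ have densities $\phi/h$ and $1/h$, and both densities have integrable logarithms. Apply the preceding case to each and subtract. This gives (18) $w'$-a.e., and $L$ is arbitrary. ∎

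Given real Borel functions $r_n$, put

$$g(\theta,Q)=\limsup_n[r_n(\theta)-D_n(\theta,Q)].$$

Let $\kappa$ be the supremum of the masses of finite measures $u$ on $\Lambda$ such that $g(\theta,Q_u)\le0$ for $u$-a.e. $\theta$.

**Lemma 5:** If $\kappa<\infty$, then for every $\epsilon>0$ there is a measure $Q$ with $|Q|\le\kappa+\epsilon$ and $g(\theta,Q)\ge0$ for all $\theta$.

*Proof:* Call a prior $w$ *tame* if $g(\theta,Q_w)<\infty$ a.e. By Lemma 1, countable mixtures of tame priors are tame. Say that a measure $Q$ *covers* $w$ if $g(\theta,Q)\ge0$ for $w$-a.e. $\theta$, and let $\gamma(w)$ be the infimum of the masses of covers. For tame $w$, put $a(\theta)=-g(\theta,Q_w)$. In the notation of Lemma 4, $Q$ covers $w$ if and only if

$$E_\theta\ln\phi\ge a(\theta)\qquad w\text{-a.e.} \tag{19}$$

*Step 1: Every tame prior has $\gamma(w)\le\kappa$.* Fix $0<\eta<1$ and $L>\ln(1/\eta)$, and let $a_L$ be $a$ truncated to $[-L,L]$. For a measurable function $0\le\psi\le L$ on $\Lambda$, put $\phi_\psi=\eta+E[\psi(\Theta)|X]$, so that $\phi_\psi Q_w=\eta Q_w+Q_{\psi w}$. The functional

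$$E\big[\phi_\psi\ln\phi_\psi-\phi_\psi-a_L(\Theta)\psi(\Theta)\big]$$

is convex and continuous on a closed bounded convex subset of $L^2(w)$, so it has a minimizer $\psi$. Its gradient is $E_\theta\ln\phi_\psi-a_L(\theta)$. Hence, a.e.,

$$E_\theta\ln\phi_\psi\le a_L\ \text{ on }\{\psi>0\},\qquad E_\theta\ln\phi_\psi\ge a_L\ \text{ on }\{\psi<L\}. \tag{20}$$

On $\{\psi>0\}$ we have $a_L\ge\ln\eta>-L$, and so $a_L\le a$. There, Lemma 4 gives

$$g(\theta,Q_{\psi w})\le g(\theta,\phi_\psi Q_w)=E_\theta\ln\phi_\psi-a(\theta)\le0.$$

By the definition of $\kappa$, it follows that $\int\psi\,dw\le\kappa$. Thus $f_L=\ln\phi_\psi$ satisfies $f_L\ge\ln\eta$ and $\int e^{f_L}dQ_w\le\kappa+\eta$. By (20), $E_\theta f_L\ge a_L(\theta)$ outside a set of measure at most $\kappa/L$.

Let $L\to\infty$ through powers of two. By the Borel–Cantelli lemma, $\liminf E_\theta f_L\ge a(\theta)$ a.e. The $f_L$ are bounded in $L^2(Q_w)$, so by Mazur's lemma convex combinations of their tails converge in $L^2$ to some $f$. Along a subsequence, these combinations and their conditional expectations given $\Theta$ converge almost surely. Therefore $E_\theta f\ge a(\theta)$ a.e., while Jensen's inequality and Fatou's lemma give $\int e^fdQ_w\le\kappa+\eta$. By (19), $\gamma(w)\le\kappa+\eta$.

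*Step 2: Every tame prior has a unique cover of least mass.* By (19), a singular part may be discarded. If $\phi$ and $\phi'$ satisfy (19), so does $\sqrt{\phi\phi'}$, whence

$$\int(\sqrt\phi-\sqrt{\phi'})^2dQ_w\le\int\phi\,dQ_w+\int\phi'\,dQ_w-2\gamma(w).$$

This proves uniqueness and shows that a minimizing sequence converges in $L^1$. A subsequence converges a.e. and is dominated by an integrable function. By Fatou's lemma for upper limits, its limit satisfies (19).

*Step 3: One cover serves all tame priors.* The supremum of $\gamma$ over tame priors is attained at a countable mixture $w^*$ of a maximizing sequence. Let $Q^*$ be its least cover, so that $|Q^*|\le\kappa$. For any tame $w$, the least cover of $(w+w^*)/2$ covers $w^*$ and has mass at most $\gamma(w^*)$. By uniqueness it is $Q^*$. Thus $Q^*$ covers every tame prior. If there are no tame priors, take $Q^*=0$.

The Borel set $E=\{\theta:g(\theta,Q^*)<0\}$ carries no tame prior. If it is empty, we are done. Otherwise, apply Theorem 2 to $E$ with the requirement $\limsup_n[r_n(\theta)-d_n]=\infty$. A prior as in the second alternative would be tame, so some code $Q'$ has $g(\theta,Q')=\infty$ throughout $E$. The measure $Q^*+\epsilon Q'$ has the required properties. ∎

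*Proof of Theorem 3:* Let $w$ be a prior and $Q$ a code, and let $\ell(\theta)$ be the limit in (18). Jensen's inequality gives $\int e^\ell dw\le1$, so $w\{\ell\ge t\}\le e^{-t}$. By (14),

$$\Phi(\theta,Q)\ge\Phi(\theta,Q_w)-t \tag{21}$$

outside a set of measure at most $e^{-t}<1$. Letting $t\to0$ proves $R_\Phi\ge C_\Phi$. Also, (17) will follow from (16) and (21).

For the reverse inequality, take a real $c<R_\Phi$ and use the index set

$$\Lambda'=\{(\theta,d)\in\Lambda\times[0,\infty)^{\mathbb N}:\Phi(\theta,d)>c\},$$

with sources $P_\theta$ and bounds $r_n=d_n$. For each positive code $Q$, some index $(\theta,D(\theta,Q))$ lies in $\Lambda'$, and $g=0$ there. If $\kappa<1$ for this class, Lemma 5 gives a measure of mass less than $1$ with $g\ge0$ everywhere. Adding a small multiple of $\lambda$ and normalizing produces a positive code with $g>0$ everywhere, which is impossible. Hence $\kappa\ge1$.

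Given $\epsilon>0$, choose $u$ as in the definition of $\kappa$ with $|u|>e^{-\epsilon}$. Let $w$ be the marginal of $u/|u|$ on $\Lambda$. For $u$-a.e. $(\theta,d)$, we have $d_n\le D_n(\theta,Q_w)+\epsilon$ for all large $n$. By (14), $\Phi(\theta,Q_w)\ge c-\epsilon$ a.e. Thus $C_\Phi\ge c-\epsilon$, which completes the proof. ∎

We add two comments.

*When the capacity is a fixed-prior bound:* Suppose that $C_n\to\infty$, and apply Theorem 2 to the requirement $\liminf d_n/C_n<1$. Either one code beats the capacity by a factor infinitely often at every source, or there is a prior under which every code has $\liminf D_n(\theta,Q)/C_n\ge1$ almost surely. In the second case, Fatou's lemma gives $I_w(\Theta;X^n)/C_n\to1$, the property supposed in [17].

*The constant term:* Theorem 3 covers criteria such as $\limsup[d_n-0.5k\ln n]$. This is the precision at which Jeffreys' prior is singled out in smooth families [4]. The theorem supplies nearly least favorable priors at this precision for any Borel class and any leading term.

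## IV. Examples

The first two examples connect our results with fractal geometry. The last two concern classes with no parametric structure.

### A. Individual Sequences

Let $\Lambda\subset A^\infty$ be Borel and let $P_x$ be the point mass at $x$, so that $D_n(x,Q)=-\ln Q(x^n)$. Let $h_n>0$, and suppose that every cover of $\Lambda$ by cylinders of lengths $n_j\ge1$ has $\sum_jh_{n_j}>1$.

If every $x\in\Lambda$ had a prefix with $Q(x^n)>h_n$, the shortest such prefixes would form a disjoint cover with $\sum_jh_{n_j}\le1$. Hence (2) holds with $r_n=-\ln h_n$. Apply Theorem 1 with $Q=w$ and $t=\ln16$, and condition $w$ on the complement of $B$. The result is a probability measure on $\Lambda$ that gives every cylinder of length $n$ mass at most $32h_n$.

This is Frostman's lemma for Borel sets of sequences. That lemma and the strong redundancy-capacity bound are thus two cases of Theorem 1.

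### B. Subclasses of a Parametric Family

Let $\Lambda\subset(0,1)$ be a nonempty Borel set of Bernoulli parameters, and put $W(\rho)=w([\theta-\rho,\theta+\rho])$. With $\rho_n=\sqrt{(\ln n)/n}$, for large $n$,

$$(1-2n^{-2})\ln\frac1{W(2\rho_n)+2n^{-2}}-\ln2\le D_n(\theta,Q_w)\le\ln\frac1{W(n^{-1/2})}+O_\theta(1).$$

The upper bound follows by restricting the mixture to the interval. The lower bound follows from data processing and Hoeffding's inequality, applied to the event that the empirical frequency is within $\rho_n$ of $\theta$.

The lower and upper limits of $\ln W(\rho)/\ln\rho$ as $\rho\to0$ are the local dimensions of $w$ at $\theta$. They are at most $1$ a.e., so they agree a.e. with the lower and upper limits of $2D_n(\theta,Q_w)/\ln n$. The suprema over $w$ of their essential infima are, respectively, the Hausdorff dimension and the packing dimension of $\Lambda$ [5]. Theorem 3 therefore reads

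$$\inf_Q\sup_\theta\liminf_n\frac{D_n(\theta,Q)}{\ln n}=\frac{\dim_H\Lambda}2,\qquad\inf_Q\sup_\theta\limsup_n\frac{D_n(\theta,Q)}{\ln n}=\frac{\dim_P\Lambda}2.$$

Rissanen's dimension $k$ thus splits into two quantities, in parallel with the point-to-set principles of [15]. Both vanish for the rational parameters of Section I, although $C_n\sim0.5\ln n$ there.

### C. Stationary Ergodic Sources

Shields [22] proved that for every sequence of prefix codes and every rate $o(n)$, some ergodic source has redundancy exceeding that rate infinitely often. His source is built from the code.

Let $\rho_n\to\infty$ with $\rho_n=o(n)$. Applied to the rate $\sqrt{n\rho_n}$, his theorem shows that no code meets the requirement $d_n=O(\rho_n)$ on the Borel class of ergodic sources. By Theorem 2, there is one prior on this class under which every code has

$$\limsup_n D_n(\theta,Q)/\rho_n=\infty$$

almost surely. Only the statement of the worst case result was needed, and none of its construction.

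### D. Weakly Universal Codes

A code is weakly universal for a class if $D_n(\theta,Q)=o(n)$ at every $\theta$ [7]. D. Ryabko [21] studied the existence of such codes for arbitrary classes. He showed that a countable mixture works whenever any code does, and that $C_n=o(n)$ is sufficient but not necessary. For Borel classes, Theorem 2 gives an exact condition: a weakly universal code exists if and only if, for every prior $w$,

$$D_n(\theta,Q_w)/n\to0\qquad w\text{-a.e.} \tag{22}$$

Condition (22) cannot be replaced by its average, $I_w(\Theta;X^n)=o(n)$. To see this, let $J_k=\{(k-1)!+1,\ldots,k!\}$ for $k\ge2$. Assign distinct integers $\pi(u)\ge2$ to the binary strings $u$, with $(\pi(u)-1)!$ at least the length of $u$. Starting from the empty string, repeatedly extend the current string $u$ by zeros up to the beginning of $J_{\pi(u)}$, and then by arbitrary bits on $J_{\pi(u)}$. Let $\Lambda$ be the compact set of resulting sequences, regarded as deterministic sources.

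Given a code, choose the least probable bits at every stage. The resulting sequence has $\limsup D_n/n\ge\ln2$, so no code is weakly universal.

Now fix a prior $w$ and $\epsilon>0$, and let $F$ be the finite set of atoms of mass above $\epsilon$. By compactness, every sufficiently long cylinder has mass at most $2\epsilon$ outside $F$. A nonzero bit in $J_k$ forces the prefix $\pi^{-1}(k)$, whose length tends to infinity with $k$. For large $k$, the probability that $X\notin F$ and $X$ has a nonzero bit in $J_{k-1}\cup J_k$ is therefore at most $4\epsilon$. Hence, for $n\in J_k$,

$$I_w(\Theta;X^n)=H(X^n)\le\ln(|F|+2)+\big[(k-2)!+4\epsilon n\big]\ln2.$$

Thus $I_w(\Theta;X^n)=o(n)$ for every prior. This is why the capacity in (15) takes the limit in $n$ at each source separately.
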